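# Recovering Every Signal from $9n$ Random Quadratic Equations with Tanh Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase retrieval asks for $x\in\mathbb R^n$ given $y_i=|a_i^Tx|^2$, $i=1,\dots,m$. For Gaussian $a_i$, Luo and Zhang showed that their tanh Wirtinger flow contracts towards one fixed signal when $m/n$ exceeds an unspecified constant. We prove guarantees for all signals at once, at explicit sampling ratios. Their flow contracts for every signal, on a larger region. A saturated variant contracts near every signal at a dimension-free rate for each ratio above $2$, which is optimal. Combined with a new branching spectral initialization, it recovers every signal from $m\ge 9n$ measurements. The method takes $O(mn\log(n/\varepsilon))$ operations to reach accuracy $\varepsilon$, and it tolerates adversarial noise of constant relative size. To our knowledge, this is the first explicit sampling ratio at which an efficient, noise-stable algorithm is proved to recover all signals from Gaussian magnitudes.

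## 1 Introduction

Detectors in crystallography and optics record the magnitudes of linear measurements and lose their phases. The standard real model is
$$y_i\approx|a_i^Tx|^2,\qquad i=1,\dots,m,$$
with independent standard Gaussian vectors $a_i\in\mathbb R^n$. A *fixed-signal* guarantee assumes that $x$ is independent of the $a_i$. An *all-signal* guarantee says that one draw of the $a_i$ works for every $x$. The information-theoretic limit for the latter is $m=2n-1$ [4].

Convex and nonconvex methods are both known to work with $O(n)$ measurements. PhaseLift stably recovers all signals when $m\ge Cn$, for an unspecified $C$ [8]. Wirtinger flow [9] and its truncated and reweighted successors [10, 24] avoid semidefinite programming, and the successors run in nearly linear time with $m\ge Cn$. Small explicit ratios are known for a fixed signal. Approximate message passing succeeds above $m/n\approx1.13$ [7], even from a random start [11]. Lattice reduction needs only $n+1$ measurements if the noise is exponentially small [1, 22]. These analyses rely on the independence of $x$ and the $a_i$. Without it, the empirical distribution of the $a_i^Tx$ can be far from Gaussian when $m/n$ is moderate [20].

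The main theorem of Luo and Zhang [18] is a fixed-signal result for their TanhWFQ iteration, with $m/n$ sufficiently large. Put $h=x-z$. They show that a step from $z$ contracts the error if $\|h\|\le\|x\|$, unless $\|h\|/\|x\|$ and $x^Th/(\|x\|\|h\|)$ are both at least $0.6$. We improve this theorem in three stages.

1. TanhWFQ contracts for all signals at once, on the whole set $|x^Tz|\ge0.4\|x\|^2$ (Theorem 2). This set contains their region. However, TanhWFQ cannot contract near all signals at ratios up to $3.4$ (Proposition 3).
2. A saturated tanh flow contracts near every signal, for every matrix whose magnitudes determine all signals (Theorem 5). For Gaussian matrices, its rate and radius are dimension-free at each ratio above $2$ (Proposition 6).
3. For $m\ge9n$, a new initialization reaches this neighborhood for every signal (Theorem 9). This gives our main result, stable recovery of all signals in nearly linear time (Theorem 10).

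The third item is the principal advance. Local convergence under deterministic stability assumptions was already known for prox-linear and Polyak subgradient methods on a nonsmooth loss [12, 13]. The second item is a counterpart for a tanh flow with constant step, based on the strong complement property of [5, 6].

The initialization borrows subspace enumeration from algorithms for unique games [2, 16], and an energy-increment argument in the manner of [14]. Its first step resembles the optimized spectral methods of [17, 19]. The number $9$ comes from combining Gordon's inequality [15] with the PAC-Bayesian smoothing technique of [3, 21].

Section 2 describes the algorithms, Section 3 analyzes them, and Section 4 discusses limitations. The propositions are proved in the appendices.

## 2 Tanh Wirtinger Flow

Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$. Its entries are independent $\mathcal N(0,1)$ variables unless stated otherwise. We observe magnitudes $b_i=\sqrt{y_i}\ge0$ and write $b=|Ax|+e$, where $e$ is noise. We put $\operatorname{dist}(z,x)=\min\|z\pm x\|$ and $\operatorname{avg}_i=\frac1m\sum_{i=1}^m$. The orthogonal projector onto $U$ is $P_U$, and $\lambda_k$ denotes the $k$-th largest eigenvalue. The positive constants $C,c$ may change from line to line.

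Let $A_S$ consist of the rows indexed by $S$, and let $\sigma_{\min}(A_S)=\min_{\|v\|=1}\|A_Sv\|$. Define
$$\sigma(A)=\min_{S\subseteq[m]}\max\{\sigma_{\min}(A_S),\sigma_{\min}(A_{S^c})\}.$$
The vector $|Ax|$ determines every $x$ up to sign exactly when $\sigma(A)>0$ [4].

The TanhWFQ direction of [18] is
$$G(z)=\operatorname{avg}_i\,a_i\Big(a_i^Tz-b_i\tanh\frac{b_i\,a_i^Tz}{(b_i-|a_i^Tz|)^2}\Big).$$
Here $\tanh(\pm\infty)=\pm1$, and the second term is zero if $b_i=0$.

A signal that depends on $A$ can make $n-1$ measurements tiny, and a nearby $z$ can then get all their signs wrong. We therefore cap the influence of each measurement at a small multiple of its size:
$$\psi_i(z)=\operatorname{sgn}(a_i^Tz)\,\eta b_i\tanh\frac{|a_i^Tz|-b_i}{\eta b_i},\qquad \Phi(z)=z-L^{-2}A^T\psi(z).\tag{1}$$
Here $L\ge\|A\|$, and $\psi_i=0$ if $b_i=0$ or $a_i^Tz=0$. We call (1) the *saturated tanh flow*. In the notation of the reweighted family of [18], its weights are $f=1$ and $g(u)=\eta u\tanh(1/(\eta u))$.

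For the initialization, associate with $t\in[0.01,100]^m$ the matrix and the number
$$M(t)=\operatorname{avg}_i\,(1-1/t_i)\,a_ia_i^T,\qquad \lambda(t)=\tfrac19+\operatorname{avg}_i\,(t_i-1).$$
We will show that, however $t$ is chosen, only boundedly many eigenvalues of $M(t)$ lie noticeably above $\lambda(t)$.

Suppose $z$ is a current estimate with $\rho^2=\|x\|^2-\|z\|^2>0$. Put
$$q_i=\frac{(a_i^Tx)^2-(a_i^Tz)^2}{\rho^2},\qquad \ell_t(q)=q+1-\frac qt-t.$$
Then
$$\frac{x^TM(t)x-z^TM(t)z}{\rho^2}-\lambda(t)=\operatorname{avg}_i\,\ell_{t_i}(q_i)-\frac19.\tag{2}$$
Once $\|x\|$ is guessed, the $q_i$ can be computed from the data, so we can maximize the right side. Define
$$\Psi(q)=\max_{0.01\le t\le100}\ell_t(q).$$
The maximizer $t^*(q)$ is the point of $[0.01,100]$ nearest to $\sqrt{\max(q,0)}$. If (2) is positive by a fixed margin, then $x-z$ must correlate with $z$, with $M(t)z$, or with one of the few outlying eigenvectors. Searching their span then improves the estimate.

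**Algorithm 1: Branching spectral initialization**

*Input:* $A$ and $b$ with $\|b\|=\sqrt m$; radius $r$, mesh $\delta$, and integers $k,J,N$.

For each $\nu\in\delta\mathbb Z\cap[0,4]$, grow a tree of depth $J$ with root $0$. A node $z$ with $\nu-\|z\|^2\ge r^2/2$ is expanded as follows.

1. Set $\hat q_i=(b_i^2-(a_i^Tz)^2)/(\nu-\|z\|^2)$, $t_i=t^*(\hat q_i)$ and $M=M(t)$.
2. Draw a fresh standard Gaussian matrix $\Omega\in\mathbb R^{n\times k}$. Let $U$ be the span of $z$, $Mz$ and the columns of $(M+200I)^N\Omega$.
3. Take as children of $z$ a $\delta$-net of $\{u\in U:\|u\|\le2\}$. Obtain it from a fixed net in $\mathbb R^{\dim U}$ through an orthonormal basis of $U$.

*Output:* all nodes of all trees.

**Algorithm 2: Saturated tanh Wirtinger flow**

*Input:* $A$ and $b\neq0$; parameters $\eta,L$; a number of steps $T_r$.

*Initialization:* Rescale so that $\|b\|=\sqrt m$, and run Algorithm 1.

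*Refinement:* Apply $\Phi$ to each candidate $T_r$ times.

*Output:* the resulting vector $z$ with the least residual $\||Az|-b\|$, returned to the original scale.

We count real arithmetic operations. A square root, an evaluation of $\tanh$ and a Gaussian draw each have unit cost. The matrix $M$ is never formed, since it can be applied to a vector in $O(mn)$ operations.

## 3 Convergence Analysis of the Tanh Flows

We begin with the curvature and smoothness conditions for TanhWFQ. Throughout, $h=x-z$.

**Proposition 1.** *There are universal constants $C,c$ such that, if $m\ge Cn$, the following holds with probability at least $1-Ce^{-cm}$. For all $x\ne0$ and all $z$ with $x^Tz\ge0.4\|x\|^2$, with $b=|Ax|$,*
$$-\langle h,G(z)\rangle\ge5\cdot10^{-4}\|h\|^2,\qquad\|G(z)\|\le4\|h\|.$$

**Theorem 2.** *On the event of Proposition 1, for all $x\neq0$, all $z$ with $|x^Tz|\ge0.4\|x\|^2$ and all $0<\mu\le3\cdot10^{-5}$, the noiseless step satisfies*
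$$\operatorname{dist}^2(z-\mu G(z),x)\le(1-5\cdot10^{-4}\mu)\operatorname{dist}^2(z,x).$$

*Proof.* Choose the sign of $x$ so that $x^Tz>0$. Then $\operatorname{dist}(z,x)=\|h\|$, and $\|h+\mu G(z)\|^2\le(1-10^{-3}\mu+16\mu^2)\|h\|^2$. ∎

Every point in the region of [18] has $x^Th\le0.6\|x\|^2$, so Theorem 2 contains the main theorem of that paper. The next proposition explains why small ratios need a different flow.

**Proposition 3.** *Let $n\to\infty$ with $m/n\to\alpha\in(2,3.4]$. With probability tending to one, the following holds. For every $\mu>0$, there are $x,z$ with $\operatorname{dist}(z,x)/\|x\|$ arbitrarily small such that the noiseless TanhWFQ step increases $\operatorname{dist}(z,x)$.*

The saturated flow satisfies a regularity condition that involves no randomness.

**Proposition 4.** *Let $A$ be any matrix with $\|A\|\le L$ and $\sigma(A)\ge\kappa L>0$. Set $\eta=\kappa^2/6$. If $b=|Ax|$ and $\|h\|\le\kappa^3\|x\|/6$, then*
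$$-2\langle Ah,\psi(z)\rangle-\|\psi(z)\|^2\ge\tfrac12\kappa^2L^2\|h\|^2.$$
*Moreover, for each $z$, the vector $\psi(z)$ is a $2$-Lipschitz function of $b\in[0,\infty)^m$.*

**Theorem 5.** *Let $A,L,\kappa,\eta$ be as in Proposition 4. For all $x$, all $b=|Ax|+e\ge0$ and all $z$ with $\operatorname{dist}(z,x)\le\kappa^3\|x\|/6$,*
$$\operatorname{dist}(\Phi(z),x)\le(1-\kappa^2/4)\operatorname{dist}(z,x)+2\|e\|/L.$$

*Proof.* Choose the sign of $x$ so that $\operatorname{dist}(z,x)=\|h\|$. If $e=0$, then
$$\|x-\Phi(z)\|^2\le\|h\|^2+L^{-2}\big(2\langle Ah,\psi\rangle+\|\psi\|^2\big)\le(1-\kappa^2/2)\|h\|^2.$$
By the Lipschitz bound, noise moves $\Phi(z)$ by at most $2\|e\|/L$. ∎

The condition $\sigma(A)>0$ is necessary for any update rule. If it fails, there are a set $S$ and unit vectors $u\in\ker A_S$ and $v\in\ker A_{S^c}$. The signals $x_\pm=u\pm\theta v$ give the same data and are arbitrarily close for small $\theta>0$. A rule that contracts towards $x_+$ must send $z=x_+$ to $\pm x_+$, so it cannot contract towards $x_-$. This obstruction is present for every $A$ with $m\le2n-2$.

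For Gaussian $A$ with $m\ge2n-1$, we have $\sigma(A)>0$ almost surely. The following quantitative version is known (see [5, 6]); we include a short proof.

**Proposition 6.** *For each $\alpha>2$ there is $\kappa>0$ such that, if $m\ge\alpha n$, then $\|A\|\le3\sqrt m$ and $\sigma(A)\ge3\kappa\sqrt m$ with probability at least $1-2e^{-m/2}$.*

Thus $2$ is the exact threshold for local contraction towards all signals.

### 3.1 Initialization via the branching spectral method

From now on, $m\ge9n$ and $\gamma=4\cdot10^{-4}$. By the standard Gaussian singular value bounds [23], with probability at least $1-2e^{-cm}$,
$$\sigma_{\min}(A)\ge0.65\sqrt m,\qquad\|A\|^2\le1.8m.\tag{3}$$
The next proposition limits the number of outlying eigenvalues. The one after it shows that (2) is always positive by a fixed margin.

**Proposition 7.** *There is a universal integer $k_0$ such that, if $n\ge k_0$, then with probability at least $1-Ce^{-cm}$,*
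$$\lambda_{k_0}(M(t))\le\lambda(t)+\gamma\qquad\text{for all }t\in[0.01,100]^m.$$

**Proposition 8.** *For each $B>0$ there are $n_0,C,c$ such that, if $n\ge n_0$, then with probability at least $1-Ce^{-cm}$,*
$$\operatorname{avg}_i\,\Psi\big((a_i^Tp_1)^2-(a_i^Tp_2)^2\big)\ge\tfrac19+4\gamma$$
*for all orthogonal $p_1,p_2\in\mathbb R^n$ with $\|p_1\|^2-\|p_2\|^2=1$ and $\|p_2\|^2\le B$.*

**Theorem 9.** *For each $r\in(0,1/2)$ there are $\delta,k,J,C,c$, depending only on $r$, such that $A$ has the following property with probability at least $1-Ce^{-cm}$.*

*Let $x$ and $b=|Ax|+e\ge0$ be arbitrary subject to $\|b\|=\sqrt m$ and $\|e\|\le\delta\sqrt m\|x\|$. Let $p\in(0,1/2)$ and $N=\lceil C\log(n/p)\rceil$. Then Algorithm 1 returns at most $C$ vectors in $O_r(mn\log(n/p))$ operations. With probability at least $1-p$ over its own random draws, one of them satisfies $\|z-x\|\le r$.*

*Proof.* Work on (3) and on the events of Propositions 7 and 8, with $B=8/r^2$. Put
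$$k=\max(k_0,n_0),\qquad c_1=\gamma r^2/10^4,\qquad J=\lceil8/c_1^2\rceil+1,$$
and take $\delta$ sufficiently small in terms of $r$. Since $\dim U\le k+2$, the number of nodes is bounded in terms of $r$. This gives the size and cost bounds.

By (3), $1/2\le\|x\|\le2$. Consider a tree with $|\nu-\|x\|^2|\le\delta$. If $n\le k$, the root has $U=\mathbb R^n$ almost surely, and one of its children is within $\delta$ of $x$. That case needs only (3), so assume $n>k$.

Call a node $z$ *good* if it lies in a subspace $U'$ with $\|z-P_{U'}x\|\le\delta$. The root is good. We show that a good node with $\|h\|>r$ has, with probability at least $1-p/J$, a good child $z'$ such that
$$\|x-z'\|^2\le\|h\|^2-c_1^2/2.\tag{4}$$
Since $\|x\|^2\le4$, this cannot happen $J$ times in succession, and the theorem follows.

*Step 1: a positive quadratic form.* Goodness gives $|\rho^2-\|h\|^2|=2|z^Th|\le4\delta$. Hence $\rho^2$ and $\nu-\|z\|^2$ are both at least $r^2/2$, and the node is expanded.

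The matrix $(xx^T-zz^T)/\rho^2$ has trace one and at most one eigenvalue of each sign. It therefore equals $p_1p_1^T-p_2p_2^T$, with $p_1\perp p_2$, $\|p_1\|^2-\|p_2\|^2=1$ and $\|p_2\|^2\le\|z\|^2/\rho^2\le B$. Proposition 8 gives $\operatorname{avg}_i\Psi(q_i)\ge\frac19+4\gamma$.

By Cauchy–Schwarz, $\operatorname{avg}_i|b_i^2-(a_i^Tx)^2|\le8\delta$. The denominators of $q_i$ and $\hat q_i$ differ by at most $\delta$, so $\operatorname{avg}_i|q_i-\hat q_i|=O(\delta/r^4)$. The functions $\ell_t$ and $\Psi$ are $99$-Lipschitz, and $\ell_{t_i}(\hat q_i)=\Psi(\hat q_i)$. Thus, for small $\delta$,
$$\operatorname{avg}_i\ell_{t_i}(q_i)\ge\tfrac19+3\gamma.$$
Put $R=M-(\lambda(t)+2\gamma)I$, so that $\|R\|\le300$. By (2),
$$h^TRh+2h^TRz=x^TRx-z^TRz\ge\gamma\rho^2\ge\gamma r^2/2.\tag{5}$$

*Step 2: the outliers are captured.* Let $E$ be the span of the eigenvectors of $R$ with positive eigenvalues. The matrix $K=M+200I$ is positive definite. In its eigenbasis, split $K$ into blocks $K_1,K_2$, and $\Omega$ into blocks $\Omega_1,\Omega_2$, where the first blocks correspond to the top $k$ eigenvalues.

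By Proposition 7, $E$ lies in the first block. Moreover, $\|K_2\|$ is at most $1-\gamma/300$ times every eigenvalue of $K$ on $E$. For a unit vector $v\in E$, the vector $K^N\Omega\,\Omega_1^{-1}K_1^{-N}v$ lies in $U$ and differs from $v$ by at most
$$(1-\gamma/300)^N\|\Omega_2\|\,\|\Omega_1^{-1}\|.$$
Let $p'=p/(2J)$. The bounds $\|\Omega_2\|\le\sqrt{nk/p'}$ and $\|\Omega_1^{-1}\|\le k^{3/2}/p'$ each fail with probability at most $p'$. The first follows from Markov's inequality. The second holds because the distance of each row of $\Omega_1$ from the span of the others is distributed as $|\mathcal N(0,1)|$. When both bounds hold, our choice of $N$ puts every unit vector of $E$ within $\delta$ of $U$.

*Step 3: progress.* Since $\|h\|\le4$, $\|z\|\le2$ and $Rz\in U$,
$$h^TRh\le300\|P_Eh\|^2\le1200(\|P_Uh\|+4\delta),\qquad2h^TRz\le1200\|P_Uh\|.$$
Together with (5), this gives $\|P_Uh\|\ge c_1$ for small $\delta$. Because $z\in U$, we have $\|x-P_Ux\|^2=\|h\|^2-\|P_Uh\|^2$. A child $z'$ within $\delta$ of $P_Ux$ is good and satisfies $\|x-z'\|^2\le\|h\|^2-c_1^2+\delta^2$. This proves (4). ∎

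We now combine the two stages.

**Theorem 10 (main theorem).** *There are universal constants $C,c,c_0>0$ such that, if $m\ge9n$, then $A$ has the following property with probability at least $1-Ce^{-cm}$.*

*For every $x\ne0$, every $b=|Ax|+e\ge0$ with $\|e\|\le c_0\sqrt m\|x\|$, and all $\varepsilon,p\in(0,1/2)$, Algorithm 2 returns $\hat x$ with*
$$\operatorname{dist}(\hat x,x)\le\varepsilon\|x\|+C\|e\|/\sqrt m,$$
*with probability at least $1-p$ over its own random draws. Its parameters depend only on $m,n,\varepsilon,p$, and it uses $O\big(mn\log\frac n{\varepsilon p}\big)$ operations.*

*Proof.* Take $\kappa$ from Proposition 6 with $\alpha=9$. Set $L=3\sqrt m$, $\eta=\kappa^2/6$ and $r=\kappa^3/12$. After rescaling, $\|x\|\ge1/2$. Theorem 9 therefore supplies a candidate in the neighborhood of Theorem 5.

For small $c_0$, Theorem 5 shows that $\Phi$ maps this neighborhood into itself. After $T_r$ steps, the candidate becomes a point $z$ with
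$$\operatorname{dist}(z,x)\le(1-\kappa^2/4)^{T_r}\|x\|+8\|e\|/(\kappa^2L).$$
Let $S=\{i:(a_i^T\hat x)(a_i^Tx)\ge0\}$. Then
$$\||A\hat x|-|Ax|\|^2=\|A_S(\hat x-x)\|^2+\|A_{S^c}(\hat x+x)\|^2\ge\kappa^2L^2\operatorname{dist}^2(\hat x,x).$$
Since $\hat x$ has the least residual,
$$\kappa L\operatorname{dist}(\hat x,x)\le\||Az|-b\|+\|e\|\le L\operatorname{dist}(z,x)+2\|e\|.$$
It remains to take $T_r=O(\log(1/\varepsilon))$. ∎

## 4 Concluding Remarks

A tanh flow can contract locally towards all signals at every sampling ratio above $2$. With the branching initialization, it recovers all of them stably and in nearly linear time from ratio $9$.

The local threshold is sharp. We do not claim that $9$ is, and our results leave open stable recovery of all signals in nearly linear time at ratios between $2$ and $9$. The neighborhood in Theorem 5 is much smaller than the region in Theorem 2. The number of branches is independent of $m$ and $n$, but our bound on it is enormous, so Algorithm 1 is a theoretical construction and we report no experiments. It would be interesting to remove the branching and to treat complex signals.

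## References

1. A. Andoni, D. Hsu, K. Shi, X. Sun. Correspondence retrieval. *COLT*, 2017.
2. S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
3. J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.
4. R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 2006.
5. R. Balan, Y. Wang. Invertibility and robustness of phaseless reconstruction. *Appl. Comput. Harmon. Anal.*, 2015.
6. A. Bandeira, J. Cahill, D. Mixon, A. Nelson. Saving phase: injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.*, 2014.
7. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
8. E. Candès, X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.*, 2014.
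9. E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inform. Theory*, 2015.
10. Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *NeurIPS*, 2015.
11. Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.
12. D. Davis, D. Drusvyatskiy, C. Paquette. The nonsmooth landscape of phase retrieval. arXiv:1711.03247, 2017.
13. J. Duchi, F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference*, 2019.
14. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
15. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
16. A. Kolla. Spectral algorithms for unique games. *Comput. Complexity*, 2011.
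17. W. Luo, W. Alghamdi, Y. M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.*, 2019.
18. Z. Luo, Y. Zhang. Solving random systems of quadratic equations with tanh Wirtinger flow. arXiv, 2019.
19. M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
20. A. Montanari, K. Zhou. High-dimensional projection pursuit: outer bounds and applications to interpolation in neural networks. *COLT*, 2022.
21. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
22. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
24. G. Wang, G. Giannakis, Y. Saad, J. Chen. Solving most systems of random quadratic equations. *NeurIPS*, 2017.

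## Appendix A. Proofs of Propositions 1 and 3: the curvature of TanhWFQ

We use the scalar reduction of [18]. With $w_i=a_i^Th$ and $u_i=a_i^Tx/w_i$,
$$G(z)=-\operatorname{avg}_i\,a_iw_i(1-f(u_i)),\qquad f(u)=\frac{2u}{1+\exp\frac{2u(u-1)}{(|u|-|u-1|)^2}}.\tag{6}$$
Here $f(1/2)=1$, and terms with $w_i=0$ vanish. We bound $f$ on four ranges.

- For $u\le0$, the denominator is at least $2+2|u|$, so $-1\le f\le0$.
- For $0\le u\le2/3$, we have $0\le f\le2u$.
- For $2/3<u\le1$, we have $f\le4/3$. With $v=2u-1$, this is equivalent to $\log(3v-1)+\frac1{2v^2}\le\frac12+\log4$. The derivative of the left side has the sign of $3v^3-3v+1$, so its maximum is at $v=1$ or in $(0.39,0.4)$. In both cases it is below $1.7<\frac12+\log4$.
- For $u\ge1$, we have $(\log f)'\le1/u-(2u-1)\le0$. Also $f(1)=1$ and $f(5/3)<0.326$.

Consequently $|1-f|\le2$, and
$$1-f(u)\ge0.674\,\big(1-\mathbf 1_{(0,5/3)}(u)\big)-\tfrac13\mathbf 1_{(1/2,1)}(u).\tag{7}$$
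On the event (3), the first bound gives $\|G(z)\|\le2\|A\|^2\|h\|/m\le4\|h\|$.

### A.1 Proof of the expectation bound

Assume $\|x\|=1$. The event $u_i\in(u',u'')$ says that $a_i$ has inner products of opposite signs with $x-u'h$ and $x-u''h$. It is empty if either vector is zero. Otherwise it is a double wedge, whose angle $\theta$ is the angle between these vectors. Polar coordinates give
$$\mathbb E\,w_i^2\mathbf 1_{(u',u'')}(u_i)\le\frac{2\|h\|^2}\pi\int_{-\theta/2}^{\theta/2}\cos^2\phi\,d\phi=\frac{\theta+\sin\theta}\pi\|h\|^2.$$

For the interval $(0,5/3)$, we have $x^T(x-\frac53h)\ge0$, so $\theta\le\pi/2$.

For $(1/2,1)$, the two vectors are $z$ and $(x+z)/2$. Let $\theta_1,\theta_2$ be their angles with $x$, and put $z_1=x^Tz\ge0.4$. Then $z_1\tan\theta_1=(1+z_1)\tan\theta_2$, and hence
$$\sin(\theta_1-\theta_2)=\frac{\sin(\theta_1+\theta_2)}{1+2z_1}\le\frac59.$$
Thus $w_i^2$ times the right side of (7) has expectation at least
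$$\Big[0.674\Big(\frac12-\frac1\pi\Big)-\frac{\arcsin(5/9)+5/9}{3\pi}\Big]\|h\|^2\ge(0.1224-0.1215)\|h\|^2.$$

### A.2 Proof of the concentration property

It suffices to show that $\operatorname{avg}_i(a_i^Tv)^2\mathbf 1_W(a_i)$ is within $10^{-4}$ of its mean, uniformly over unit vectors $v$ and over sets $W$ that are double wedges or $\mathbb R^n$.

The sets $W\cap\{a:(a^Tv)^2>\theta\}$ are Boolean combinations of at most four half-spaces, so they have VC dimension $O(n)$. Fix $\epsilon>0$. By the uniform law for VC classes [23], if $m\ge C(\epsilon)n$, all their empirical frequencies are within $\epsilon$ of their probabilities, except with probability $Ce^{-c(\epsilon)m}$. We may also assume $\|A^TA/m-I\|\le\epsilon$.

Integrating over $\theta\in[0,D]$ shows that the average of $\min\{(a_i^Tv)^2,D\}\mathbf 1_W(a_i)$ is within $D\epsilon$ of its mean. Taking $W=\mathbb R^n$ and subtracting bounds the discarded part:
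$$\operatorname{avg}_i\big((a_i^Tv)^2-D\big)_+\le\mathbb E\big((a_1^Tv)^2-D\big)_++(D+1)\epsilon.$$
Choosing $D$ large and then $\epsilon$ small proves Proposition 1. ∎

### A.3 Proof of Proposition 3

Let $S=\{1,\dots,n-1\}$, and let $x_0$ be a unit vector in $\ker A_S$. Almost surely, $a_i^Tx_0\ne0$ for all $i\notin S$. Let $v$ be a unit right singular vector of $A_{S^c}$ for its least singular value. It is independent of $A_S$, so, in probability,
$$\|A_Sv\|^2/n\to1,\qquad\|A_{S^c}v\|^2/n\to(\sqrt{\alpha-1}-1)^2<0.302.$$

Take $x=x_0+\frac23\theta v$ and $h=\theta v$, and let $\theta\to0$. For $i\in S$, we have $u_i=2/3$ and $f(u_i)=\frac23(1+\tanh2)>1.309$. For $i\notin S$ with $w_i\ne0$, we have $|u_i|\to\infty$ and $f(u_i)\to0$. By (6),
$$m\theta^{-2}\langle h,G(z)\rangle\to(f(2/3)-1)\|A_Sv\|^2-\|A_{S^c}v\|^2.$$
This limit is positive with probability tending to one. For small $\theta$, we then have $\|h+\mu G(z)\|>\|h\|$. Both $z$ and its update are closer to $x$ than to $-x$, so the distance increases. ∎

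## Appendix B. Proofs of Propositions 4 and 6: the regularity of the saturated flow

**Proof of Proposition 4.** Put $w=Ah$ and $S=\{i:|w_i|\le\eta b_i\}$. Note that $\kappa\le1$ and $\eta\le1/6$.

Suppose $(a_i^Tx)(a_i^Tz)>0$. Then $\psi_i=-\eta b_i\tanh(w_i/(\eta b_i))=-\theta_iw_i$ with $\theta_i\in[0,1]$. Hence $-2w_i\psi_i-\psi_i^2\ge0$. If also $i\in S$, then $\theta_i\ge\tanh1>3/4$, and this quantity is at least $\frac{15}{16}w_i^2$.

Suppose $(a_i^Tx)(a_i^Tz)\le0$. Then $b_i\le|w_i|$, so $|\psi_i|\le\eta|w_i|$. Such an index lies in $S$ only if $w_i=0$. Summing over $i$ gives
$$-2\langle w,\psi\rangle-\|\psi\|^2\ge\tfrac{15}{16}\|A_Sh\|^2-(2\eta+\eta^2)L^2\|h\|^2.$$

If $S^c$ is nonempty, then $\|A_{S^c}x\|<\|w\|/\eta\le\kappa L\|x\|$. So $\sigma_{\min}(A_{S^c})<\kappa L$, which also holds if $S^c$ is empty. Since $\sigma(A)\ge\kappa L$, it follows that $\sigma_{\min}(A_S)\ge\kappa L$. Finally, $2\eta+\eta^2\le\frac{13}{36}\kappa^2$ and $\frac{15}{16}-\frac{13}{36}>\frac12$. This proves the inequality.

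For the last claim, put $u=(|a_i^Tz|-b_i)/(\eta b_i)$. For $b_i>0$,
$$|\partial\psi_i/\partial b_i|\le\big|\eta(\tanh u-u\operatorname{sech}^2u)-\operatorname{sech}^2u\big|\le1+\eta\le2,$$
and $\psi_i$ is continuous at $b_i=0$. ∎

**Proof of Proposition 6.** We have $\|A\|\le3\sqrt m$ except with probability $e^{-m/2}$. Suppose also that $\sigma(A)<\theta\sqrt m$, where $\theta<0.1$. Then some set $S$ of size $j=\lceil m/2\rceil$, and some $v$ in a fixed $\theta$-net of the unit sphere, satisfy $\|A_Sv\|\le4\theta\sqrt m$.

For fixed $S$ and $v$, bounding the Gaussian density by its maximum shows that this has probability at most $(16e\theta^2m/j)^{j/2}\le(10\theta)^{m/2}$. The union bound gives
$$2^m(3/\theta)^n(10\theta)^{m/2}\le\big(2\sqrt{30}\,\theta^{1/2-1/\alpha}\big)^m.$$
This is at most $e^{-m}$ for small $\theta=\theta(\alpha)$. Take $\kappa=\theta/3$. ∎

## Appendix C. Proof of Proposition 7: the number of outliers

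We use Gordon's comparison theorem [15]. Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays whose covariances agree when the first indices coincide. Suppose $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for $i\ne l$. Then, for all constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$. By approximation, the same holds for continuous processes on compact index sets.

**The top eigenvalue for fixed $t$.** Let $W=\{w\in\mathbb R^m:\sum_i(1-1/t_i)w_i^2\ge m\theta\}$. Let $g_0\in\mathbb R$, $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ be standard Gaussian, independent of each other and of $A$. For unit vectors $u,v$, put
$$X=v^TAu+g_0,\qquad Y=g^Tv+g'^Tu.$$
The difference of their covariances is $(1-u^Tu')(1-v^Tv')\ge0$.

Apply the theorem with first index $(u,w)$, second index $v$ and constants $v^Tw$, where $w$ ranges over a compact subset of $W$. The two min-max values are $\min\|Au-w\|+g_0$ and $\min\|g-w\|-\|g'\|$. Since $g_0\le0$ with probability $1/2$, exhausting $W$ by compact sets yields
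$$\mathbb P\{\lambda_1(M(t))\ge\theta\}\le2\,\mathbb P\{\exists w\in W:\|g-w\|\le\|g'\|\}.$$
We have the identity
$$(w_i-g_i)^2+(t_i-1)g_i^2-(1-1/t_i)w_i^2=(w_i-t_ig_i)^2/t_i\ge0.$$
So the event on the right implies $\|g'\|^2+\sum_i(t_i-1)g_i^2\ge m\theta$. This sum has mean at most $m\lambda(t)$ and variance $O(m)$, uniformly in $t$. By Chebyshev's inequality and (3), the set of matrices
$$\mathcal E_t=\{A:\|A\|\le2\sqrt m,\ \lambda_1(M(t))\le\lambda(t)+\gamma/3\}$$
has probability at least $1/2$ once $m$ exceeds a universal constant. Smaller values of $m$ are absorbed into $C$.

**Uniformity in $t$.** The sum of the top $k$ eigenvalues of $M(t)$ is the maximum of $\operatorname{tr}(V^TM(t)V)$ over $n\times k$ matrices $V$ with orthonormal columns. If $\|A\|,\|A'\|\le2\sqrt m$, the corresponding traces differ by at most
$$\frac{99}m\|(A-A')V\|_F\|(A+A')V\|_F\le400\sqrt{k/m}\,\|A-A'\|_F.$$
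Suppose $\|A\|\le2\sqrt m$ and $\lambda_k(M(t))>\lambda(t)+2\gamma/3$. Then $A$ is at Frobenius distance at least $\gamma\sqrt{km}/1200$ from $\mathcal E_t$. By Gaussian isoperimetry, this has probability at most $\exp(-\gamma^2km/(2\cdot1200^2))$.

Choose a grid in $[0.01,100]$ of universal size $D$, fine enough that rounding $t$ changes $M(t)-\lambda(t)I$ by at most $\gamma/3$ in operator norm whenever $\|A\|\le2\sqrt m$. For a sufficiently large universal $k=k_0$, the union bound over the $D^m$ grid vectors is at most $e^{-m}$. ∎

## Appendix D. Proof of Proposition 8: the margin at ratio nine

Put $\beta=\|p_2\|^2$, $\xi_i=a_i^Tp_1$, $\zeta_i=a_i^Tp_2$ and
$$d_i=|\xi_i|-\sqrt{1+\zeta_i^2}.$$
We first check that $\Psi(q)\ge0.99\,d_i^2$ for $q=\xi_i^2-\zeta_i^2$. Explicitly,
$$\Psi(q)=\begin{cases}0.99(1-100q),&q<10^{-4},\\(\sqrt q-1)^2,&10^{-4}\le q\le10^4,\\0.99(q-100),&q>10^4.\end{cases}$$
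For $q\ge0$, we have $d_i^2\le(\sqrt q-1)^2\le\Psi(q)/0.99$. For $q<0$, we have $d_i^2\le1-q\le\Psi(q)/0.99$.

Since $0.99\cdot0.114>\frac19+4\gamma$, it suffices to prove that
$$\operatorname{avg}_i\,d_i^2>0.114\quad\text{for all admissible }p_1,p_2.\tag{8}$$
Fix $s=0.02$, $\tau=0.15$ and $\epsilon=10^{-4}$. Define
$$g(\zeta)=\sqrt{1-s+\zeta^2},\qquad H(\xi,\zeta)=(|\xi|-g(\zeta))^2,$$
$$T=1+\tau+\beta+s,\qquad\omega=(\beta+s)/T\in(0,1).$$

### D.1 Proof of a uniform inequality

For $Y\in\mathbb R^{n\times2}$ and a standard Gaussian vector $a$, let
$$\Lambda(Y)=\log\mathbb E_a\exp\big(-H(a^TY)/(2\tau)\big)\le0.$$
For any fixed distribution $\mathcal P$ of $Y$, the variable
$$Z=\int\exp\Big(-\frac1{2\tau}\sum_iH(a_i^TY)-m\Lambda(Y)\Big)\,d\mathcal P(Y)$$
has mean one. Hence $Z\le e^{\epsilon m}$ except with probability $e^{-\epsilon m}$. On that event, Jensen's inequality gives, for all the distributions $\mathcal Q$ below simultaneously,
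$$-\frac1{2\tau}\sum_i\mathbb E_{\mathcal Q}H(a_i^TY)-m\,\mathbb E_{\mathcal Q}\Lambda(Y)\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\epsilon m.$$

Let $\mathcal Q$ have independent columns $\mathcal N(p_1,\frac snI)$ and $\mathcal N(p_2,\frac snI)$. Let $\mathcal P_{\beta'}$ have independent columns $\mathcal N(0,\frac{1+\beta'+s}nI)$ and $\mathcal N(0,\frac{\beta'+s}nI)$. The quantity $\frac2n\mathrm{KL}(\mathcal Q\|\mathcal P_{\beta'})$ is a continuous function of $(\beta,\beta')$ alone. At $\beta'=\beta$, it equals $\log\frac{(1+\beta+s)(\beta+s)}{s^2}\ge0$.

Take a union bound over a fine finite grid of values $\beta'\in[0,B]$, and use $n/m\le1/9$. With probability at least $1-Ce^{-\epsilon m}$, every admissible pair satisfies
$$0\le\frac1\tau\operatorname{avg}_i\mathbb E_{\mathcal Q}H(a_i^TY)+2\mathbb E_{\mathcal Q}\Lambda(Y)+\frac19\log\frac{(1+\beta+s)(\beta+s)}{s^2}+3\epsilon.\tag{9}$$
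We show that a pair violating (8) would make the right side negative.

### D.2 Proof of the expectation bound

Let $\xi\sim\mathcal N(0,1+\beta+s)$ and $\zeta\sim\mathcal N(0,\beta+s)$ be independent. Bound $e^{-H/(2\tau)}$ by the sum of the two terms $e^{-(\xi\pm g(\zeta))^2/(2\tau)}$. Two Gaussian integrations give
$$\mathbb Ee^{-H(\xi,\zeta)/(2\tau)}\le2\sqrt{\frac\tau T}\;\mathbb Ee^{-g(\zeta)^2/(2T)}=2\sqrt{\frac\tau T}\,\frac{e^{-(1-s)/(2T)}}{\sqrt{1+\omega}}.$$
The function $\Lambda$ is nonpositive and depends continuously on $Y^TY$. Under $\mathcal Q$, this Gram matrix converges in probability to $\operatorname{diag}(1+\beta+s,\beta+s)$ as $n\to\infty$, uniformly over admissible pairs. Therefore, for $n\ge n_0(B)$,
$$2\mathbb E_{\mathcal Q}\Lambda(Y)\le\log\frac{4\tau}T-\frac{1-s}T-\log(1+\omega)+\epsilon.\tag{10}$$

### D.3 Proof of the smoothing bound

Fix real numbers $\xi,\zeta$, and let $G_1,G_2$ be independent standard Gaussians. Write
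$$F=\sqrt{1+\zeta^2},\qquad d=|\xi|-F,\qquad\chi=1-\frac{1-s}{F^2},\qquad\tilde g=g(\zeta+\sqrt sG_2).$$
Then $\mathbb E\tilde g^2=F^2$. Since $(|u|-\tilde g)^2\le(\pm u-\tilde g)^2$ for either sign,
$$\mathbb EH(\xi+\sqrt sG_1,\zeta+\sqrt sG_2)\le s+\mathbb E(|\xi|-\tilde g)^2=s+d^2+2|\xi|(F-\mathbb E\tilde g).$$

We have $g'^2=1-(1-s)/g^2$. The Gaussian Poincaré inequality and Jensen's inequality therefore give $\operatorname{Var}\tilde g\le s\chi$. In particular, $(\mathbb E\tilde g)^2\ge(1-s)F^2$, and
$$2(F-\mathbb E\tilde g)=\frac{2\operatorname{Var}\tilde g}{F+\mathbb E\tilde g}\le\frac{s\chi}{F\sqrt{1-s}}.$$
Next, $\chi/F^2\le1/(4(1-s))$, so
$$\frac{\chi|\xi|}F\le\chi+\frac{\chi|d|}F\le\chi+\frac{d^2}4+\frac{\chi^2}{F^2}\le\frac{d^2}4+\Big(1+\frac1{4(1-s)}\Big)\chi.$$
Substituting $s=0.02$ gives
$$\mathbb EH(\xi+\sqrt sG_1,\zeta+\sqrt sG_2)\le0.02+1.006\,d^2+0.0254\,\chi.\tag{11}$$

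Apply (11) to each pair $(\xi_i,\zeta_i)$. By (3), $\operatorname{avg}_i\zeta_i^2\le1.8\beta$. Since $\chi$ is increasing and concave in $\zeta^2$,
$$\operatorname{avg}_i\chi_i\le\frac{1.8\beta+s}{1+1.8\beta}\le\frac{1.8(\beta+1.17)}{1+1.8\beta}\,\omega\le2.106\,\omega.$$
If (8) fails, the average of (11) is therefore at most $0.1347+0.054\omega$.

Under $\mathcal Q$, the noise in $a_i^TY$ has standard deviation $\sqrt s\,\|a_i\|/\sqrt n$ rather than $\sqrt s$. To account for this, let $\Delta^2=\operatorname{avg}_i(\|a_i\|/\sqrt n-1)^2$. Then $\mathbb E\Delta^2\le2/n$, and $\Delta$ is an $(mn)^{-1/2}$-Lipschitz function of $A$. So $\Delta\le3/\sqrt n$ except with probability $e^{-m}$.

The function $\sqrt H$ is $\sqrt2$-Lipschitz. By the triangle inequality in $L^2$, correcting the noise changes the square root of the average by at most $2\sqrt s\,\Delta$. For $n\ge n_0$, failure of (8) thus implies
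$$\frac1\tau\operatorname{avg}_i\mathbb E_{\mathcal Q}H(a_i^TY)\le\frac{0.135+0.054\omega}{0.15}=0.9+0.36\omega.\tag{12}$$

### D.4 Completion of the proof

In terms of $\omega$,
$$T=\frac{1.15}{1-\omega},\qquad\frac{(1+\beta+s)(\beta+s)}{s^2}=\frac{2875\,\omega(1+0.15\omega)}{(1-\omega)^2}.$$
Insert (10) and (12) into (9), and use $\log(1+0.15\omega)\le0.15\omega$. This gives $0\le\Gamma(\omega)+4\epsilon$, where
$$\begin{aligned}\Gamma(\omega)={}&\Big(0.9+\log\frac{12}{23}-\frac{98}{115}+\frac{\log2875}9\Big)+\Big(0.36+\frac{98}{115}+\frac1{60}\Big)\omega\\&+\frac19\log\omega+\frac79\log(1-\omega)-\log(1+\omega).\end{aligned}$$
The first bracket is less than $0.2822$, and the second is less than $1.229$. The last two terms equal
$$\frac79\log\frac{1-\omega}{1+\omega}-\frac29\log(1+\omega)\le-\frac{16}9\omega+\frac{\omega^2}9-\frac{14}{27}\omega^3\le-\frac{16}9\omega+\frac1{1323}.$$
Consequently, for every $\omega\in(0,1)$,
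$$\Gamma(\omega)\le0.283-0.548\,\omega+\frac19\log\omega\le0.283-\frac{1+\log4.932}9<-0.005.$$
This contradicts $\Gamma(\omega)\ge-4\epsilon=-0.0004$. Hence (8) holds, and Proposition 8 follows. ∎
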